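\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bO}{\boldsymbol{\mathcal{O}}}
\newcommand{\ho}{\hat{\boldsymbol{o}}}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for model predictive control with affine environment feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the feasibility and convergence guarantees of Buschermöhle, Jouini, Lilge and Müller for linear MPC in uncertain environments. We keep their hypotheses of bounded constraints, nested predictions, a robustly admissible terminal region, standard cost conditions and initial feasibility. Measuring forecast changes relative to the prediction set removes the need for their interior condition and their bound on the feedback gains. One estimate then yields convergence to a region around the origin for a nominal cost and to the origin for the worst-case cost. An example shows that the nominal cost can keep the state away from the origin.
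\end{abstract}

\begin{keyword}
Model Predictive Control, Uncertain Constraints, Affine Policies
\end{keyword}

\end{frontmatter}

\section{Introduction}
A vehicle or robot that works among people must respect constraints whose future is only partly known. Model predictive control (MPC) can do so by planning one trajectory that is safe for every predicted environment \citep{Liu19,Soloperto19,Batkovic23}. When the uncertainty is large, no such trajectory may exist, and the plan has to react to what it will observe. \cite{Nair22} use feedback from an obstacle for this purpose. \cite{Busch24} adapt the affine policies of \cite{Goulart06} to uncertain polytopic constraints and prove recursive feasibility. Their main result is that the state converges to a region around the origin if the cost is evaluated along an arbitrary admissible forecast, and to the origin if the worst-case cost is used.

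Their proof, the only one known to us, works with the feedback gain matrices. It constructs shifted gains entry by entry and bounds all feasible gains under an extra interior condition on the prediction sets. The forecast error is then propagated through the environment, the gains, the plant and each cost term, and an input-to-state stability lemma of \cite{Jiang01} is applied. The worst-case cost needs a second argument.

In this work, we prove the same result without computing or bounding a gain. If two forecasts differ by $\theta$ times a chord of the prediction set, then the inputs that a feasible affine policy assigns to them differ by $\theta$ times a chord of the input constraint set. This holds however thin the prediction set is, and $\theta\leq1$ is always possible. It leads to one descent inequality for both costs, from which the ultimate bound follows by taking an upper limit. The proof relies on no cited result.

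Several ingredients are inherited. Shifting a plan, appending a terminal controller and using the optimal cost as a Lyapunov function is the classical MPC argument \citep{Rawlings17}; see \cite{Scokaert98} for min-max feedback policies. Proposition~\ref{prop:nest}, the candidate policy and the restriction to times $k\geq N$ come from \cite{Busch24}, whose gain bound also exploits the boundedness of the inputs. Our last step is a discrete-time analogue of the fluctuation argument of \cite{Hirsch85}.

\subsection{Notation}
Bold letters denote stacked sequences and sets of them. We write $\|\cdot\|$ for a fixed $p$-norm and its induced matrix norm. The class $\mathcal{G}$ consists of the continuous nondecreasing functions $\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ that vanish at zero. Its strictly increasing unbounded members form the class $\mathcal{K}_\infty$. Every $\gamma\in\mathcal{G}$ is bounded by the $\mathcal{K}_\infty$-function $s\mapsto\gamma(s)+s$.

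\section{Preliminaries and setup}
\subsection{Problem formulation}
The setting is that of \cite{Busch24}. The plant and the environment obey
\begin{equation}
x^+=Ax+Bu,\qquad o^+=To+Sv.
\end{equation}
The input must lie in a compact polytope $\mathcal{U}$ and the state in $\mathcal{X}(k):=\{x\,|\,Fx+Go(k)\leq g\}$. All sets $\mathcal{X}(k)$ lie in one compact set $\mathcal{X}$.

Fix a horizon $N\geq1$. At time $k$, the controller knows $x(k)$, $o(k)$ and closed polyhedra
\begin{equation}\label{eq:true}
\begin{aligned}
\mathcal{V}_{i|k}&\ni v(k+i), &&0\leq i<N,\\
\mathcal{O}_{i|k}&\ni o(k+i), &&0\leq i\leq N,
\end{aligned}
\end{equation}
where $\|v\|\leq\bar v$ on every $\mathcal{V}_{i|k}$. The prediction set $\bO_k$ consists of all $\bo=(o_0,\dots,o_N)$ with $o_0=o(k)$ and
\begin{equation}\label{eq:pred}
o_i\in\mathcal{O}_{i|k},\quad o_i-To_{i-1}\in S\mathcal{V}_{i-1|k},\quad 1\leq i\leq N.
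\end{equation}
It is compact and contains the true environment trajectory.

\subsection{Optimal control problem}
A \emph{policy} is a map $\pi:\bo\mapsto\bu=(u_0,\dots,u_{N-1})$ of the form $u_i=c_i+\sum_{j=0}^{i}K_{(i,j)}o_j$. Equivalently, $\pi$ is affine and $u_i$ depends only on $o_0,\dots,o_i$. We use only this second description.

A policy belongs to the feasible set $\Pi_k$ if, for every $\bo\in\bO_k$, the inputs $\pi(\bo)$ and the states they generate from $x_0=x(k)$ satisfy
\begin{equation}\label{eq:con}
Fx_i+Go_i\leq g,\ \ u_i\in\mathcal{U}\ \ (0\leq i<N),\quad x_N\in\mathcal{X}_f,
\end{equation}
where $\mathcal{X}_f$ is a terminal region. With nonnegative functions $\ell$ and $V_f$, an input sequence has the cost
\begin{equation*}
J(x_0,\bu):=\sum_{i=0}^{N-1}\ell(x_i,u_i)+V_f(x_N).
\end{equation*}
The controller uses one of the two problems
\begin{subequations}\label{eq:ocp}
\begin{align}
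J_k^*&:=\min_{\pi\in\Pi_k}J(x(k),\pi(\ho_k)),\label{eq:nom}\\
J_k^*&:=\min_{\pi\in\Pi_k}\max_{\bo\in\bO_k}J(x(k),\pi(\bo)).\label{eq:wc}
\end{align}
\end{subequations}
In the nominal problem \eqref{eq:nom}, the forecast $\ho_k\in\bO_k$ is arbitrary. The controller picks any minimizer $\pi_k$ and applies its first input as $u(k)$. This input is the same for all $\bo\in\bO_k$, since it depends only on $o_0=o(k)$.

\section{Main Results}
We begin with feasibility, under the three assumptions that \cite{Busch24} use for it.

\begin{assum}\label{as:nest}
For all $k$, we have $\mathcal{V}_{i-1|k+1}\subseteq\mathcal{V}_{i|k}$ for $1\leq i<N$ and $\mathcal{O}_{i-1|k+1}\subseteq\mathcal{O}_{i|k}$ for $1\leq i\leq N$.
\end{assum}
\begin{assum}\label{as:inv}
The set $\mathcal{X}_f$ is compact and contains a ball $\{\|x\|\leq r\}$ with $r>0$. Some matrix $\kappa$ satisfies $\kappa\mathcal{X}_f\subseteq\mathcal{U}$ and $(A+B\kappa)\mathcal{X}_f\subseteq\mathcal{X}_f$.
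\end{assum}
\begin{assum}\label{as:adm}
All sets $\mathcal{O}_{N|k}$ lie in a set $\mathbb{O}_f$ such that $Fx+Go\leq g$ for all $x\in\mathcal{X}_f$ and $o\in\mathbb{O}_f$.
\end{assum}

Consecutive predictions are linked by the affine map
\begin{equation*}
\sigma_k(o_0,\dots,o_N):=(o(k),o_0,\dots,o_{N-1}).
\end{equation*}

\begin{prop}\label{prop:nest}
\emph{(Nested predictions)} Under Assumption~\ref{as:nest}, $\sigma_k(\bO_{k+1})\subseteq\bO_k$.
\end{prop}
\begin{pf}
Let $\bo\in\bO_{k+1}$. The sequence $\sigma_k(\bo)$ starts with $o(k),o(k+1)$, so it satisfies \eqref{eq:pred} for $i=1$ by \eqref{eq:true}. It satisfies \eqref{eq:pred} for $i\geq2$ by Assumption~\ref{as:nest}. $\hfill\square$
\end{pf}

\begin{prop}\label{prop:feas}
\emph{(Recursive feasibility)} Under Assumptions~\ref{as:nest}--\ref{as:adm}, suppose that $u(k)$ is the first input of some $\pi_k\in\Pi_k$. Then $x(k)\in\mathcal{X}(k)$, $u(k)\in\mathcal{U}$ and $\Pi_{k+1}\neq\emptyset$.
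\end{prop}
\begin{pf}
The first two claims are \eqref{eq:con} for $i=0$. Given $\bo$, let $(u_0,\dots,u_{N-1})=\pi_k(\sigma_k(\bo))$, let $x_0=x(k)$, $x_1=x(k+1),\dots,x_N$ be the resulting states, and set
\begin{equation}\label{eq:shift}
\tilde\pi(\bo):=(u_1,\dots,u_{N-1},\kappa x_N).
\end{equation}
This is a policy: it is affine, $u_{i+1}$ depends only on $o_0,\dots,o_i$, and $x_N$ does not depend on $o_N$. From $x(k+1)$, it generates the states $x_1,\dots,x_N,(A+B\kappa)x_N$.

Let $\bo\in\bO_{k+1}$, so that $\sigma_k(\bo)\in\bO_k$. The constraints on $\tilde\pi(\bo)$ at a stage $i\leq N-2$ are those on $\pi_k(\sigma_k(\bo))$ at stage $i+1$. Moreover, $x_N\in\mathcal{X}_f$ and $o_{N-1}\in\mathcal{O}_{N|k}$. Hence Assumptions~\ref{as:inv} and~\ref{as:adm} give the constraints at stage $N-1$ and the terminal constraint, and $\tilde\pi\in\Pi_{k+1}$. $\hfill\square$
\end{pf}

For convergence, we add the cost conditions of \cite{Busch24}.

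\begin{assum}\label{as:cost}
The functions $\ell$ and $V_f$ are continuous, $V_f$ is positive definite, $\ell(x,u)\geq\alpha(\|x\|)$ for some $\alpha\in\mathcal{K}_\infty$, and
\begin{equation}\label{eq:term}
\ell(x,\kappa x)+V_f((A+B\kappa)x)\leq V_f(x)\quad\forall\,x\in\mathcal{X}_f.
\end{equation}
\end{assum}

The minima in \eqref{eq:ocp} are then attained whenever $\Pi_k\neq\emptyset$. Indeed, the restrictions of policies to $\bO_k$ form a finite-dimensional space. In the supremum norm, the feasible ones form a closed and bounded subset, on which both objectives are continuous.

For the nominal cost, we define the \emph{relative forecast change} $\theta_k$ as the least $\theta\geq0$ such that
\begin{equation}\label{eq:theta}
\sigma_k(\ho_{k+1})-\ho_k=\theta\,(\bo'-\bo'')
\end{equation}
for some $\bo',\bo''\in\bO_k$. By Proposition~\ref{prop:nest}, $\theta=1$ qualifies. As $\bO_k$ is compact, $\theta_k$ exists and lies in $[0,1]$. For the worst-case cost, we set $\theta_k:=0$.

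\begin{prop}\label{prop:main}
\emph{(Closed-loop convergence)} Suppose that Assumptions~\ref{as:nest}--\ref{as:adm} and~\ref{as:cost} hold and that $\Pi_0\neq\emptyset$. Then the closed loop is defined and satisfies the constraints at all times, and
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\|x(k)\|\leq\gamma\Big(\limsup_{k\to\infty}\theta_k\Big)
\end{equation}
with a function $\gamma\in\mathcal{G}$ that depends only on $A$, $B$, $N$, $\mathcal{X}$, $\mathcal{U}$, $r$, $\ell$, $V_f$ and $\alpha$. In particular, with the nominal cost and any forecasts $\ho_k\in\bO_k$, the state converges to the ball $\{\|x\|\leq\gamma(1)\}$. With the worst-case cost, it converges to the origin.
\end{prop}
\begin{pf}
The first claim follows from Proposition~\ref{prop:feas} by induction. Let $\bar J$ be the maximum of $J$ on $\mathcal{X}\times\mathcal{U}^N$, so that
\begin{equation}\label{eq:low}
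\alpha(\|x(k)\|)\leq J_k^*\leq\bar J.
\end{equation}
Let $\omega(\theta)$ be the maximum of $J(x,\bu)-J(x,\bu')$ over $x\in\mathcal{X}$ and $\bu,\bu'\in\mathcal{U}^N$ with $\|\bu-\bu'\|\leq\theta\operatorname{diam}\mathcal{U}^N$. This modulus is nondecreasing, is subadditive because $\mathcal{U}^N$ is convex, and tends to zero with $\theta$ by uniform continuity. Hence $\omega\in\mathcal{G}$.

\emph{Part I (Descent):} We show that
\begin{equation}\label{eq:desc}
J_{k+1}^*\leq J_k^*-\alpha(\|x(k)\|)+\omega(\theta_k).
\end{equation}
Consider the candidate \eqref{eq:shift}. Take $\bo=\ho_{k+1}$ for the nominal cost, and let $\bo$ maximize $J(x(k+1),\tilde\pi(\cdot))$ over $\bO_{k+1}$ for the worst-case cost. Optimality and \eqref{eq:term} give
\begin{align*}
J_{k+1}^*&\leq J(x(k+1),\tilde\pi(\bo))\\
&\leq J\big(x(k),\pi_k(\sigma_k(\bo))\big)-\alpha(\|x(k)\|).
\end{align*}
For the worst-case cost, the first term of the last line is at most $J_k^*$, since $\sigma_k(\bo)\in\bO_k$. For the nominal cost, applying the linear part of $\pi_k$ to \eqref{eq:theta} yields
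\begin{equation}\label{eq:key}
\pi_k(\sigma_k(\bo))-\pi_k(\ho_k)=\theta_k\big(\pi_k(\bo')-\pi_k(\bo'')\big).
\end{equation}
All four values of $\pi_k$ lie in $\mathcal{U}^N$, so that term is at most $J_k^*+\omega(\theta_k)$. This proves \eqref{eq:desc}.

\emph{Part II (Upper bound):} Let $k\geq N$. Each entry of any $\bo\in\bO_k$ satisfies $o_i\in\mathcal{O}_{i|k}\subseteq\mathcal{O}_{N|k+i-N}\subseteq\mathbb{O}_f$. Thus, if $\|x(k)\|\leq r$, the policy $u_i=\kappa(A+B\kappa)^ix(k)$, which ignores $\bo$, is feasible. By \eqref{eq:term}, its cost is at most $V_f(x(k))$. Using \eqref{eq:low} when $\|x(k)\|>r$, we obtain
\begin{equation}\label{eq:up}
J_k^*\leq\beta(\|x(k)\|),\quad \beta(s):=\max_{\|x\|\leq s}V_f(x)+\frac{\bar Js}{r},
\end{equation}
where $\beta\in\mathcal{G}$.

\emph{Part III (Upper limit):} Set $W:=\limsup J_k^*\leq\bar J$ and $\delta:=\omega(\limsup\theta_k)$. As $\mathcal{X}$ is compact, there is a subsequence of times $k$ along which $J_{k+1}^*\to W$ and $\|x(k)\|$ has a limit $s$. We pass to the limit in \eqref{eq:desc}, bounding $J_k^*$ once by its upper limit and once by \eqref{eq:up}:
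\begin{equation*}
W\leq W-\alpha(s)+\delta,\qquad W\leq\beta(s)+\delta.
\end{equation*}
Hence $s\leq\alpha^{-1}(\delta)$ and $W\leq\delta+\beta(\alpha^{-1}(\delta))$. By \eqref{eq:low}, inequality \eqref{eq:main} holds with $\gamma:=\alpha^{-1}\circ(\omega+\beta\circ\alpha^{-1}\circ\omega)$. $\hfill\square$
\end{pf}

Proposition~\ref{prop:main} contains both convergence statements of \cite{Busch24}. It also gives convergence to the origin for the nominal cost whenever $\theta_k\to0$.

Those authors further assume that every $\bO_k$ contains a ball of a fixed radius $\underline{o}>0$, and their proof expresses the region through $\bar v$ and $\underline{o}$. Since $o_0$ is fixed on $\bO_k$, such a ball cannot have full dimension. We therefore recover this form of the bound under the weaker requirement of a ball within the affine hull.

\begin{cor}\label{cor:v}
\emph{(Dependence on $\bar v$)} In the setting of Proposition~\ref{prop:main}, let every $\bO_k$ contain a ball of radius $\underline{o}>0$ relative to its affine hull. Then, with $C:=N\sum_{j=0}^{N-1}\|T^jS\|$,
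\begin{equation*}
\limsup_{k\to\infty}\|x(k)\|\leq\gamma(C\bar v/\underline{o}).
\end{equation*}
\end{cor}
\begin{pf}
Any two elements of $\bO_k$ start at $o(k)$ and are driven by inputs of norm at most $\bar v$. So the left-hand side $\bd$ of \eqref{eq:theta} satisfies $\|\bd\|\leq2C\bar v$. Being parallel to the affine hull, $\bd$ equals $\|\bd\|/(2\underline{o})$ times the difference of two antipodal points of the ball. Thus $\theta_k\leq C\bar v/\underline{o}$. $\hfill\square$
\end{pf}

\begin{rem}
If some $\bO_k$ is not a single point, then $2\underline{o}\leq\operatorname{diam}\bO_k\leq2C\bar v$. The radius $\gamma(1)$, which needs no interior condition, is then no larger than the radius in Corollary~\ref{cor:v}. This explains why the condition can be dropped. As in the original result, these radii are conservative and may exceed the size of $\mathcal{X}$. Any sharper functions $\omega,\beta\in\mathcal{G}$ that satisfy \eqref{eq:desc} and \eqref{eq:up} can be used in Part III without change.
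\end{rem}

\section{Analytical example}
We show that, under the same assumptions, the nominal cost need not drive the state to the origin. The example is not used in the proofs above. Let $x=(\xi,\eta)$, $u=(y,z)$ and $o=(a,b)$, with
\begin{equation*}
\xi^+=2\xi-y-z,\quad \eta^+=y,\quad a^+=b,\quad b^+=v.
\end{equation*}
The constraints are $|\xi|\leq1$, $|\eta|\leq1+a$ and $u\in[-2,2]^2$. Take $N=3$, $\mathcal{V}_{i|k}=[0,1]$, $\mathcal{O}_{i|k}=\mathbb{O}_f=[0,1]^2$, $\mathcal{X}_f=[-1,1]^2$, $\kappa x=(0,2\xi)$ and
\begin{equation*}
\ell(x,u)=|\xi|+|\eta|+4|z|,\qquad V_f(x)=\ell(x,\kappa x).
\end{equation*}
Here $A+B\kappa=0$, and Assumptions~\ref{as:nest}--\ref{as:adm} and~\ref{as:cost} hold. Let the true environment stay at zero, while every forecast is generated by $v\equiv1$. The polytope $\bO_k$ does not depend on $k$, so the condition of Corollary~\ref{cor:v} holds too.

Suppose that $x(k)=(1,1)$. The policy
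\begin{equation*}
u_0=(1,0),\quad u_1=(1+b_1,\,1-b_1),\quad u_2=(0,0)
\end{equation*}
gives $x_1=(1,1)$, $x_2=(0,1+a_2)$ and $x_3=0$. It is feasible and has nominal cost $6$. For any feasible policy, $a_1=0$ implies $y_0=\eta_1\leq1$. Using $2\xi_i=\xi_{i+1}+\eta_{i+1}+z_i$ for $i=1$ and then for $i=0$, we find
\begin{equation*}
J\geq2+4|z_0|+3\xi_1+\eta_1\geq8-2y_0+|z_0|\geq6.
\end{equation*}
Equality forces $u_0=(1,0)$. Hence the nominal controller started at $(1,1)$ stays there forever, because it keeps waiting for a constraint to relax. From the same state, the worst-case controller converges to the origin by Proposition~\ref{prop:main}.

\section{Conclusion}
We gave a short proof of the guarantees of \cite{Busch24} under their assumptions on the predictions, the terminal region and the cost. Treating policies as affine maps reduces the candidate to the substitution \eqref{eq:shift}. The identity \eqref{eq:key} replaces the interior condition, the gain bound and the propagation of forecast errors, and both costs are covered by the single estimate \eqref{eq:main}.

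\end{document}
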